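# Tuning Cannot Replace Root-Logarithmic Regularization: Optimal Quantile Regret with $m$ Adaptive Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedge has regret of order $\sqrt{T(1+\mathrm{KL})}$ against a comparator when its learning rate is tuned to that comparator. Negrea, Bilodeau, Campolongo, Orabona, and Roy (2021) used a root-logarithmic regularizer to obtain this rate against all comparators at once, and conjectured that Hedge cannot do so. We prove their conjecture for every deterministic data-dependent learning rate, and we determine what tuning can achieve.

Consider an algorithm that mixes $m$ Gibbs posteriors, or any $m$ monotone log-concave weightings, all chosen anew in each round. Up to a universal factor, $2m$ constant learning rates match its guarantees at every quantile. For $N$ experts and fixed $m$, the optimal overhead over the root-KL rate is of order $\min\{(\log N)^{1/(4m)},T^{1/(4m+2)}\}$. Removing the overhead takes $\Theta(\min\{\log\log N,\log T\})$ components.

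We also show that the root-logarithmic regularizers are the only $f$-divergences that attain the root-KL rate under any tuning. In the semi-adversarial paradigm the obstruction is reversed: the best log-convex weights, a class that includes all mixtures of Gibbs posteriors, lose a factor of order $\log\log N$.

## 1 Introduction

In prediction with expert advice, a learner spreads weight over a set of experts, sees their losses, and pays the weighted average. The standard algorithm is Hedge [FS97]. It plays the Gibbs posterior, whose density with respect to a prior $\pi$ is proportional to $\exp(-\eta L)$, where $L$ is the cumulative loss. After $T$ rounds, its regret against a mixture $q$ of experts is at most $\mathrm{KL}(q\|\pi)/\eta+\eta T/8$.

The best learning rate $\eta$ depends on $q$, which is known only in hindsight. There are three common responses:

- choose $\eta$ from the data [G12, REGK14, KEG14, BNR23];
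- combine many learning rates [KE15, CLW21];
- replace the exponential by another function [CFH09, OP16, NBCOR21].

The last two yield *uniform root-KL* bounds, meaning regret $O(\sqrt{T(1+\mathrm{KL}(q\|\pi))})$ for all $q$. In particular, they compete with the best $\epsilon$-fraction of the experts at cost $O(\sqrt{T(1+\log(1/\epsilon))})$ for all $\epsilon$.

Negrea et al. [NBCOR21] took the third route. They used follow-the-regularized-leader (FTRL) with regularizers that approximately solve $ff''=\pm1$. One sign gives optimal quantile regret and the other gives optimal semi-adversarial regret. They conjectured that Hedge cannot have a uniform root-KL bound (their Example 1). More broadly, they suggested that tuning parameters cannot substitute for the right regularizer (their Section 5.2).

For data-dependent tuning there are reasons to doubt this. In the semi-adversarial paradigm, a data-dependent rate beats every fixed schedule [BNR23]. For linear losses and a Gaussian prior, the posterior mean is a multiple of the gradient sum [HEK18]. The coin-betting prediction of [OP16] is also such a multiple, so in that problem one data-dependent temperature does give a parameter-free algorithm.

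**Contributions.** We prove the conjecture and make the broader suggestion precise in both paradigms.

First, we characterize the quantile regret attainable with $m$ adaptively chosen log-concave components (Theorem 1 and Proposition 1). For $m=1$, no tuning rule improves on Hedge with a constant rate by more than a constant factor. For general $m$, the usual geometric grid of learning rates has optimal size up to a constant, even if its points may move with the data.

Second, we show that the growth and curvature conditions of [NBCOR21] are necessary for $f$-divergence FTRL under any deterministic tuning (Theorem 2).

Third, we find the exact order of the loss from using mixtures of Gibbs posteriors in the semi-adversarial paradigm (Theorem 3).

The first two results come from a converse to the local-norm analysis of FTRL that applies to every deterministic algorithm (Theorem 4).

**Related Work.** Quantile regret was introduced in [CFH09], whose experiments show standard tunings of Hedge degrading when experts are replicated. Uniform root-KL bounds appear in [CV10, OP16], and a matching lower bound appears in [NBCOR21]. See [FHPQW26] for recent second-order bounds.

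The closest earlier lower bound is due to Even-Dar, Kearns, Mansour, and Wortman [EKMW08]. They consider two-expert algorithms whose weights are a fixed function of the loss difference. For these, the regrets to the best expert and to the average expert have product $\Omega(T)$. Their adversary moves to a point where the weights are steep and oscillates there. We use this idea, which also underlies the curvature-based lower bounds of [GM16].

Lower bounds for Hedge with data-independent schedules are given in [GPS17, BNR23]. We know of no earlier lower bound on quantile regret that covers all data-dependent learning rates, or that constrains the size of an adaptive grid of rates.

## 2 Notation

Let $\pi$ be a prior on a measurable set $\Theta$ of experts. Logarithms are natural, and $c,C$ denote positive constants, universal unless stated otherwise.

**Prediction with expert advice.** In round $t\le T$ the learner picks a distribution $w_t$ with density $x_t$ with respect to $\pi$, and then sees a loss $\ell_t:\Theta\to[0,1]$. Write $L_t=\sum_{s\le t}\ell_s$ and

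$$r_t(\theta)=\sum_{s\le t}\langle w_s,\ell_s\rangle-L_t(\theta),\qquad R_T(q)=\int r_T\,dq .$$

Algorithms are deterministic unless stated otherwise. They may know $T$ and $\pi$, and their computation is unrestricted.

**Quantile regret.** The worst-case $2^{-k}$-quantile regret of an algorithm is

$$Q_T(k)=\sup_{\ell_1,\dots,\ell_T}\ \sup_{E:\,\pi(E)\ge 2^{-k}}\ \inf_{\theta\in E}r_T(\theta).$$

Since $\mathrm{KL}(\pi(\cdot\mid E)\|\pi)\le k\log2$, lower bounds on $Q_T$ are also lower bounds on KL regret.

**Algorithms with $m$ components.** An algorithm has *$m$ components* if in every round

$$x_t(\theta)=\sum_{j=1}^m g_{t,j}\big(L_{t-1}(\theta)\big),$$

where each $g_{t,j}:\mathbb R\to[0,\infty)$ is nonincreasing and log-concave. These functions may depend arbitrarily on the past losses.

**Follow-the-regularized-leader.** Let $f$ be continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $f(1)=0$, $f''>0$, and $f''(0+)>0$. Then *$f$-divergence FTRL* with scaling $\eta_t>0$ chooses the probability density $x_t$ minimizing

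$$\int\big(\eta_tL_{t-1}x+f(x)\big)\,d\pi.$$

Hedge is the case $f(x)=x\log x$.

## 3 Quantile regret with data-dependent tuning

Unless stated otherwise, $\pi$ is uniform on $N=2^n$ experts with $n\ge2$, or is nonatomic, in which case we set $n=\infty$. The index $k$ is an integer. All lower bounds in this section use only $\{0,1\}$-valued losses. Proofs are in Appendices B and C.

**Theorem 1.** *Fix $T$ and an algorithm with $m$ components. Let $M\ge m$ be an integer and put $u=(M+1)/(M+1-m)$. There are constants $\eta_1,\dots,\eta_M>0$ such that, for all $2\le k\le n$,*

$$Q_T(k)\ \ge\ \frac1{64}\min\left\{\frac Tu,\ \frac1{\sqrt u}\,\min_{j\le M}\Big(\frac k{\eta_j}+\eta_jT\Big)\right\}.$$

The choice $M=m$ gives $u=m+1$, and $M=2m$ gives $u<2$. The matching upper bound is a standard aggregation argument.

**Proposition 1.** *For any prior and any $\eta_1,\dots,\eta_M>0$, some mixture of at most $M$ copies of constant-rate Hedge satisfies, for all $q$,*

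$$R_T(q)\le3\min_{j\le M}\Big(\frac{1+\mathrm{KL}(q\|\pi)}{\eta_j}+\eta_jT\Big).$$

Regret never exceeds $T$. So $2m$ constant rates match any $m$-component algorithm at all quantiles simultaneously, up to a universal factor. The case $m=1$ proves the conjecture of [NBCOR21].

**Corollary 1.** *Take any one-component algorithm, such as Hedge with an arbitrary data-dependent learning rate. For all $2\le k<k'\le n$,*

$$Q_T(k')>T/96\qquad\text{or}\qquad Q_T(k)\,Q_T(k')>Tk'/2000 .$$

If such an algorithm has regret $O(\sqrt T)$ against the top quartile, then its regret against the best expert is $\Omega(\min\{T,\sqrt T\log N\})$. Conversely, suppose that it has the minimax regret $O(\sqrt{T\log N})$ against the best expert and that $T/\log N$ is large. Then it pays $\Omega(\sqrt{T\log N})$ even against the top quartile.

For general $m$, define the optimal overhead and its benchmark by

$$P_m=\inf_{\text{algorithms with }m\text{ components}}\ \sup_{2\le k\le n}\frac{Q_T(k)}{\sqrt{Tk}},\qquad \Lambda_m=\min\big\{n^{1/(4m)},\,T^{1/(4m+2)}\big\}.$$

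**Corollary 2.** *For all $m$, $n$, and $T$,*

$$c\max\{\Lambda_m/\sqrt m,\ \Lambda_{2m}\}\ \le\ P_m\ \le\ C\Lambda_m .$$

*The upper bound holds in the stronger form $R_T(q)\le C\Lambda_m\sqrt{T(1+\mathrm{KL}(q\|\pi))}$. Hence $\Theta(\log\min\{n,T\})$ components are necessary and sufficient for a uniform root-KL bound.*

### 3.1 Examples

**Example 1 (Adaptive temperatures).** AdaHedge and FlipFlop [REGK14], LLR [KEG14], and FTRL-CARE [BNR23] each play one Gibbs posterior per round. The limit $\eta=\infty$ is covered, because the indicator of a half-line is log-concave. For large $T$, each has overhead at least $c(\log N)^{1/4}$. Meta-CARE [BNR23] mixes two Gibbs posteriors, so its overhead is at least $c(\log N)^{1/8}$. ◁

**Example 2 (Other regularizers).** FTRL with the $\chi^2$-divergence has weights $(a-\eta L)_+$. FTRL-CARL [NBCOR21] has weights $\exp(-(a+\eta L)_+^2/2)$. Both are log-concave, so Corollary 1 applies under any tuning. It still applies if the algorithm switches among such regularizers from round to round. ◁

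**Example 3 (Model selection).** Let $\Theta=\mathbb N$ and $\pi(i)=1/(i(i+1))$. Suppose that an $m$-component algorithm has regret at most $P\sqrt{T\log(ei)}$ against every expert $i$, where $P\ge1$. The proof of Corollary 2 gives $P\ge cT^{1/(4m+2)}/\sqrt m$, and $P\le CT^{1/(4m+2)}$ is attainable. With one adaptive temperature, the optimal overhead is therefore of order $T^{1/6}$. ◁

**Example 4 (Random temperatures).** The assumption of determinism cannot be dropped. Apply Proposition 1 to the rates $2^j/\sqrt T$ for $0\le j\le\log_2T$. In each round, play one component sampled from the mixture, and hide the draw from the adversary.

By the Hoeffding–Azuma inequality, with probability $1-\delta$ this adds at most $\sqrt{T\log(1/\delta)/2}$ to the learner's loss. One random temperature therefore gives a uniform root-KL bound. ◁

### 3.2 Characterization of the optimal regularizers

**Theorem 2.** *Let $\pi$ be nonatomic and let $f$ be as in Section 2. The following are equivalent.*

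1. *There is $P<\infty$ such that, for every $T$, some deterministic data-dependent choice of scalings makes $f$-divergence FTRL satisfy $R_T(q)\le P\sqrt{T(1+\mathrm{KL}(q\|\pi))}$ for all losses and all $q$.*
2. *There are $k_1,k_2,c_1,c_2>0$ such that, for all $x>0$,*
$$f(x)\le k_1+k_2\,x\sqrt{\log(1+x)}\qquad\text{and}\qquad f''(x)\,\big(f(x)+c_1\big)\ge c_2 .$$

*When these hold, $f(x)=\Theta(x\sqrt{\log x})$ as $x\to\infty$, and a schedule $\eta_t\propto1/\sqrt t$ suffices.*

The implication from 2 to 1 is [NBCOR21, Corollaries 1 and 2], apart from a monotonicity assumption that is easily removed. The converse is new. It shows that these two conditions, which arose from one particular upper bound, exactly describe the regularizers that work.

### 3.3 Intuition for the lower bounds

View an expert's log-density as a function of the learner's regret against that expert. The slope of this function acts as a local learning rate.

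Where the density is about $2^k$, the slope should be $O(Q_T(k)/T)$. Otherwise an adversary can make two such groups of experts oscillate, and the learner pays the slope in every round. On the other hand, a group of prior mass $2^{-k'}$ must receive substantial weight before its lead exceeds $Q_T(k')$. This requires an average slope of order $k'/Q_T(k')$.

For a log-concave function the slope can only decrease as the lead grows. The two demands thus force $Q_T(k)Q_T(k')\gtrsim Tk'$. At the root-KL rate they instead ask for $dk/dr\approx\sqrt{k/T}$. The solution $k\approx r^2/T$ is the shape of the NormalHedge weights [CFH09].

This heuristic does not yet apply to data-dependent rules. Such a rule could use a small slope while the losses oscillate and a large one when a lead appears. Theorem 4 produces a single round in which both demands apply, at many scales at once.

## 4 Semi-adversarial regret bounds

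Let $\Theta=[N]$ with the uniform prior, and write $R_T=\max_ir_T(i)$. In the paradigm of [BNR23], the conditional law of each loss vector lies in an unknown convex set $\mathcal D$. Define

$$\Delta_i=\inf_{p\in\mathcal D}\max_{i'}\mathbb E_p[\ell(i)-\ell(i')].$$

Let $N_0$ count the experts with $\Delta_i=0$, and let $\Delta_0$ be the smallest positive gap. FTRL-CARL satisfies $\mathbb ER_T\le C(\sqrt{T\log N_0}+(\log N)/\Delta_0)$ [NBCOR21, Section 4].

Call an algorithm *log-convex* if $w_t(i)=g_t(L_{t-1}(i))$, where $g_t$ is nonincreasing and log-convex on $[\min_iL_{t-1}(i),\infty)$. The function $g_t$ may depend on the past and may be random. By Hölder's inequality, this covers mixtures of any number of Gibbs posteriors.

**Theorem 3.** *Let $N\ge8$, $0<\Delta\le1/2$, and $\tau=T\Delta^2/\log N\ge4$.*

1. *There is a constraint with $N_0=2$ and $\Delta_0=\Delta$, and a fixed loss sequence obeying it, on which every log-convex algorithm has*
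$$R_T\ge c\,\frac{\log N}{\Delta}\log\tau.$$
2. *Run Hedge with*
$$\eta_t\in\arg\min_{\eta>0}\Big\{\frac1\eta\log\sum_ie^{-\eta L_{t-1}(i)}+\frac{\eta t}8\Big\}.$$
*Under every constraint with $N_0\ge2$ and $\Delta_0\ge\Delta$,*
$$\mathbb ER_T\le C\Big(\sqrt{T\log N_0}+\frac{\log N}\Delta\log\tau\Big).$$

The proof is in Appendix D. The sequence in part 1 is the alternating one from the experiments of [NBCOR21]. The rule in part 2 is an anytime version of the tuning in [RSS12].

At $\tau\approx\log N$, every log-convex algorithm is worse than FTRL-CARL by a factor of order $\log\log N$. Since $\log\tau\le\log\log N+2\sqrt{\tau/\log N}$, part 2 shows that this factor is tight. It also improves the term $(\log N)^{3/2}/\Delta_0$ in the guarantee of FTRL-CARE to $(\log N)(\log\log N)/\Delta_0$, still with a single temperature.

Optimal quantile regret therefore excludes log-concave weights, while optimal finite-time semi-adversarial regret excludes log-convex weights. The weights of Hedge belong to both classes.

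## 5 A converse to the local-norm analysis

Local-norm analyses bound regret using a weighted average of local learning rates. The next result goes the other way. It starts from the regret guarantees of an arbitrary algorithm and finds a round in which the weights are close to a prescribed target and the local learning rates are small on average.

Let $A_1,B_1,\dots,A_J,B_J$ be disjoint sets of positive prior mass, called *blocks*. Call a loss *admissible* if it is $\{0,1\}$-valued, constant on each block, and constant on the complement of their union. On admissible sequences we write $L_t(A)$ and $r_t(A)$ for the common values on a block $A$.

**Theorem 4.** *Suppose that a deterministic algorithm has regret at most $Q_i>0$ against each of $A_i$ and $B_i$, on every admissible sequence of length at most $T$. Fix a probability vector $(\varepsilon_i)_{i\le J}$, positive integers $d_i$, and $\delta\in(0,1/4]$. Put $\bar Q=\sum_i\varepsilon_iQ_i$.*

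*There is an admissible sequence of some length $t<T$ with the following property. Write $w=w_{t+1}$ and*

$$D_i=L_t(B_i)-L_t(A_i),\qquad s_i=\delta\max\{-1,\min\{1,D_i/d_i\}\},\qquad r_i^-=\min\{r_t(A_i),r_t(B_i)\}.$$

*Then*

$$\sum_i\Big(\big|w(A_i)-\varepsilon_i(\tfrac12+s_i)\big|+\big|w(B_i)-\varepsilon_i(\tfrac12-s_i)\big|\Big)\le\frac{2\bar Q}T,\tag{1}$$

$$\sum_{i:\,|D_i|<d_i}\frac{\delta\varepsilon_i}{d_i}\le\frac{2\bar Q}T,\tag{2}$$

$$\sum_i\varepsilon_i\,(Q_i-r_i^-)\le4\bar Q.\tag{3}$$

By (1), the two blocks of a pair typically receive comparable weights. By (2), their cumulative losses typically differ by at least $d_i$. Together these bound the local learning rate at that pair. Inequality (3), whose terms are nonnegative, prevents the blocks from falling far behind the learner. The proof is in Appendix A.

## 6 Limitations

Corollary 2 determines the overhead up to constants for fixed $m$, and it determines the order of the number of components needed for constant overhead. For growing $m$, a gap of at most $O(\sqrt m)$ remains in the overhead itself.

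Theorem 1 concerns weights that are functions of the cumulative losses. It does not cover expert-specific learning rates, or the mirror-descent form of exponential weights with varying step sizes. It is also not a lower bound on running time, since some continuous mixtures of temperatures have closed forms [KE15].

Finally, as Example 4 shows, a learner can avoid the quantile lower bounds by randomizing privately.

## A Proof of the converse to the local-norm analysis

*Proof of Theorem 4.* Define the convex Huber functions

$$h_i(D)=\begin{cases}\delta D^2/(2d_i),&|D|\le d_i,\\ \delta(|D|-d_i/2),&|D|>d_i.\end{cases}$$

Note that $h_i'(D_i)=s_i$ and $D_i=r_t(A_i)-r_t(B_i)$. For an admissible sequence of length $t\le T$, let

$$\Phi=\sum_i\varepsilon_i\Big(\frac{r_t(A_i)+r_t(B_i)}2+h_i(D_i)\Big).$$

Since $h_i(D)\le|D|/4$, the $i$th bracket is at most $\frac34Q_i+\frac14r_i^-$. Hence

$$\Phi\le\bar Q-\frac14\sum_i\varepsilon_i(Q_i-r_i^-)\le\bar Q.\tag{4}$$

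Start from the empty sequence, where $\Phi=0$. As long as some admissible loss increases $\Phi$ by more than $\bar Q/T$, append such a loss. By (4), this stops at a length $t<T$. At that point $\Phi\ge0$, so (4) gives (3).

Let $q$ be a distribution with $q(A_i)=\varepsilon_i(\frac12+s_i)$ and $q(B_i)=\varepsilon_i(\frac12-s_i)$. Put

$$b_i(v)=h_i(D_i+v)-h_i(D_i)-s_iv\ge0.$$

Appending an admissible loss $\ell$ would change $\Phi$ by the left side of the next display. Because the process has stopped,

$$\langle w-q,\ell\rangle+\sum_i\varepsilon_i\,b_i\big(\ell(B_i)-\ell(A_i)\big)\le\frac{\bar Q}T\qquad\text{for every admissible }\ell.\tag{5}$$

Consider the partition formed by the blocks and their complement. Let $\ell$ indicate the cells to which $w$ gives more mass than $q$. Then (5) bounds the total variation distance between $w$ and $q$ on this partition by $\bar Q/T$. This gives (1).

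Next let $\ell$ indicate $\bigcup_iB_i$, and add (5) for $\ell$ and for $1-\ell$. The linear terms cancel, leaving

$$\sum_i\varepsilon_i\big(b_i(1)+b_i(-1)\big)\le2\bar Q/T.$$

Both $D_i$ and $d_i$ are integers. So if $|D_i|<d_i$, then $h_i$ is quadratic on $[D_i-1,D_i+1]$, and $b_i(1)+b_i(-1)=\delta/d_i$. This gives (2). ∎

## B Proofs for quantile regret

The lower bounds use only two properties of the function $Q=Q_T$ on its index set $\mathcal K=\{k:2\le k\le n\}$.

**(P1)** For any finitely many $k\in\mathcal K$, there are disjoint blocks $A_k,B_k$ with prior masses in $[2^{-k},2^{1-k}]$. On admissible sequences of length at most $T$, the regret against each of $A_k,B_k$ is at most $Q(k)$.

**(P2)** $Q(k)\ge\frac14\min\{T,\sqrt{Tk}\}$.

For (P1), take blocks of mass $2^{-k}$. They fit because $\sum_{k\ge2}2^{1-k}=1$. Shorter sequences can be padded with zero losses.

Property (P2) follows from the standard coin-tossing argument [CL06]. For $k\le T$, split $\Theta$ into cells of equal mass indexed by $v\in\{0,1\}^k$. Run $k$ stages of $b=\lfloor T/k\rfloor$ rounds. In each round of stage $j$, toss a fair coin and give cell $v$ loss $1$ if $v_j$ differs from the coin, and loss $0$ otherwise. By Khintchine's inequality, the expected regret against the best cell is at least $\frac k2\sqrt{b/2}\ge\frac14\sqrt{Tk}$. For $k>T$, use $Q_T(k)\ge Q_T(T)$.

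**Lemma 1.** *Consider an algorithm with $m$ components and a function $Q$ satisfying (P1) and (P2). Let $J>m$, $u=J/(J-m)$, and $\gamma=10^{-3}$. There are no $k_1<\dots<k_J$ in $\mathcal K$ for which the values $Q_i=Q(k_i)$ satisfy*

$$Q_i\le\frac T{48u}\quad\text{for all }i,\qquad uQ_iQ_j\le\gamma Tk_j\quad\text{for all }i<j.\tag{6}$$

*Proof.* Suppose that such indices exist. By (P2) and (6), $Q_i\ge\frac14\sqrt{Tk_i}$. Substituting this into (6) and using $k_i\ge2$ gives, for $i<j$,

$$uQ_i\le16\gamma Q_j,\qquad Q_j/Q_i\le k_j,\qquad k_i\le(16\gamma)^2k_j.\tag{7}$$

In particular, $k_i\le k_j/10$ and $k_j\ge7000$.

*Step 1: there are more than $m$ good pairs.* Apply Theorem 4 to the blocks of (P1), with

$$\delta=\tfrac14,\qquad \varepsilon_i=\frac a{Q_i},\qquad d_i=\Big\lfloor\frac T{25uQ_i}\Big\rfloor\ge\frac T{50uQ_i}.$$

Here $a$ normalizes $\varepsilon$, so $\bar Q=aJ$. Call $i$ *good* if all of the following hold:

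- the $i$th summand of (1) is at most $\varepsilon_i/8$;
- $|D_i|\ge d_i$;
- $r_i^-\ge-12uQ_i$.

A failure of the first condition contributes more than $6ua/T$ to (1). A failure of the second contributes at least $25ua/(4T)$ to (2). A failure of the third contributes more than $12ua$ to (3).

Each condition therefore fails for fewer than $J/(3u)$ indices. Since $J/u=J-m$, more than $m$ indices are good.

For a good $i$, let $\lambda_i$ be the larger of the two cumulative losses in the pair, and let $y_i$ be the density of $w$ on that block. Both blocks have weight in $[\varepsilon_i/8,7\varepsilon_i/8]$, so both densities lie in

$$\big[\,2^{k_i}\varepsilon_i/16,\ \ 7\cdot2^{k_i}\varepsilon_i/8\,\big].$$

Thus the density on the better block is at most $14y_i$. For good $i<j$, (7) also gives

$$y_i/y_j\le14\cdot2^{k_i-k_j}Q_j/Q_i\le14k_j2^{-0.9k_j}.\tag{8}$$

*Step 2: a component that is flat at one pair is negligible at later pairs.* Call a component $g$ of $w$ *flat at $i$* if

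$$g(\lambda_i)>0\qquad\text{and}\qquad g(\lambda_i-|D_i|)\le28\,g(\lambda_i).$$

For such a component and every real $z$,

$$g(\lambda_i-z)\le g(\lambda_i)\,28^{\max\{1,\,z/|D_i|\}}.\tag{9}$$

This follows from monotonicity when $z\le|D_i|$, and from log-concavity otherwise.

Let $i<j$ be good, and take $z=\lambda_i-\lambda_j=r_j^--r_i^-$. By (7),

$$z\le Q_j+12uQ_i\le2Q_j.$$

By (6), it follows that $z/|D_i|\le100uQ_iQ_j/T\le k_j/10$.

Sum (9) over all components that are flat at $i$. Their total value at $\lambda_j$ is at most $28\cdot2^{k_j/2}y_i$. There are fewer than $k_j$ indices $i<j$. By (8), the components that are flat at some good $i<j$ therefore have total value at $\lambda_j$ at most

$$392\,k_j^2\,2^{-0.4k_j}\,y_j<y_j/2 .$$

*Step 3: every good pair needs a new component.* Fix a good $j$. By Step 2, the components that are not flat at any earlier good index have total value greater than $y_j/2$ at $\lambda_j$. For the first good index this is trivial.

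Their total value at $\lambda_j-|D_j|$ is at most $14y_j$. Hence one of them is flat at $j$.

This assigns distinct components to distinct good indices. There are only $m$ components, which contradicts Step 1. ∎

*Proof of Theorem 1.* Let $b=\sqrt{u/\gamma}$ and

$$\mathcal S=\{k\in\mathcal K:Q(k)\le T/(48u)\}.$$

The claim is immediate outside $\mathcal S$. By (P2), $\mathcal S$ is finite. For $k\in\mathcal S$, define

$$I_k=\Big[\frac k{bQ(k)},\ \frac{bQ(k)}T\Big].$$

By (P2), this interval contains $\sqrt{k/T}$. So if $k<k'$ and $I_k\cap I_{k'}=\emptyset$, then $I_k$ lies to the left of $I_{k'}$. This means that $uQ(k)Q(k')<\gamma Tk'$.

By Lemma 1 with $J=M+1$, no $M+1$ of these intervals are pairwise disjoint. Now repeatedly select the smallest remaining right endpoint, and delete all intervals containing it. The selected points come from pairwise disjoint intervals, so there are at most $M$ of them. Call them $\eta_j$, and add arbitrary points if there are fewer than $M$.

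Every $I_k$ contains some $\eta_j$. For that point,

$$k/\eta_j+\eta_jT\le2bQ(k)\le64\sqrt u\,Q(k).\qquad∎$$

*Proof of Corollary 1.* Apply Lemma 1 with $m=1$ and $J=2$, so that $u=2$. ∎

*Proof of Proposition 1.* Round each rate up to the set $\{2^i/\sqrt T:i\ge0\}$ and remove duplicates. This gives $\eta_1'<\dots<\eta'_{M'}$ with $\eta_j'\ge j/\sqrt T$.

Let $H_j$ be Hedge with rate $\eta_j'$. Set $G_{M'}=H_{M'}$, and let $G_j$ combine $H_j$ and $G_{j+1}$ by two-expert Hedge. Each combination costs at most $\sqrt T$ [CL06].

The algorithm $G_1$ plays a mixture of the $H_j$. Its loss exceeds that of $H_j$ by at most $j\sqrt T\le\eta_j'T$. Its regret is therefore at most $\mathrm{KL}(q\|\pi)/\eta_j'+\frac98\eta_j'T$ for every $j$.

If $\eta'$ is the rounding of $\eta$, then $\eta\le\eta'\le2\eta+1/\sqrt T$. The claim now follows from $\sqrt T\le\frac12(1/\eta+\eta T)$. ∎

*Proof of Corollary 2.* For the upper bound, put $v=\Lambda_m$ and $\eta_j=v^{2j-1}/\sqrt T$ for $j\le m$. Write $\kappa=1+\mathrm{KL}(q\|\pi)$. If $\kappa\in[v^{4j-4},2v^{4j}]$, then

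$$\kappa/\eta_j+\eta_jT\le3v\sqrt{T\kappa}.$$

Proposition 1 thus handles all $\kappa\le2v^{4m}$. If $v^{4m}=n$, this covers every $q$. Otherwise $v^{4m}=T/v^2$, and for larger $\kappa$ we have $R_T(q)\le T\le v\sqrt{T\kappa}$.

For the lower bound, suppose that $Q(k)\le P\sqrt{Tk}$ on $\mathcal K$. By (P2), $P\ge1/8$. Apply Theorem 1 and put $\beta=64P\sqrt u$.

Every $k\in\mathcal K$ with $k<T/(u\beta^2)$ has $Q(k)<T/(64u)$. For such $k$, some $j$ satisfies $k/\eta_j+\eta_jT\le\beta\sqrt{Tk}$. Hence

$$k\in\big[\eta_j^2T/\beta^2,\ \eta_j^2T\beta^2\big].$$

Let $b=\lfloor\beta^4\rfloor+1\le2\beta^4$. Each of these $M$ intervals contains at most one of the $M+1$ integers $5,5b,\dots,5b^M$. Therefore

$$5b^M>n\qquad\text{or}\qquad5b^M\ge T/(u\beta^2).$$

Since $u\le M+1$, both cases give $\beta\ge c\Lambda_M$. Taking $M=m$ and $M=2m$ proves the two lower bounds. ∎

*Proof for Example 3.* For every $k\ge5$, at least two experts have prior mass in $[2^{-k},2^{1-k})$. These experts satisfy $\log(ei)\le k$. Thus (P1) and (P2) hold on $\mathcal K=\{5,6,\dots\}$, with singleton blocks and $Q(k)=P\sqrt{Tk}$. The proofs above then apply with $n=\infty$. The upper bound in Corollary 2 with $n=\infty$ holds for any prior. ∎

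## C Proof of the characterization of regularizers

Constants in this appendix may depend on $f$. Put

$$\sigma(x)=\sqrt{\log(e+x)},\qquad G(x)=(1+x)\sigma(x).$$

Both directions use the following implication:

$$f''\ge c/G\quad\Longrightarrow\quad f+C\ge c'G\ \text{ for some }C,c'>0.\tag{10}$$

Indeed, $1/G\ge2\sigma'$, so $f'(x)\ge2c\,\sigma(x)-C'$ for $x\ge1$. Integrating again gives (10) for large $x$. Continuity handles bounded $x$.

*Proof that 2 implies 1.* The two conditions give $f''\ge c/G$. Since $G$ is increasing, (10) provides new constants $c_1,c_2$ with

$$1/f''(z)\le\big(f(x)+c_1\big)/c_2\qquad\text{whenever }0<z\le x.$$

The proof of [NBCOR21, Corollary 1] uses its monotonicity and curvature hypotheses only through this inequality. With their Corollary 2, it shows that $\eta_t=\sqrt{c_2/t}$ gives

$$R_T(q)\le\sqrt{\frac{T+1}{c_2}}\Big(k_1+k_2\sqrt{1+\mathrm{KL}(q\|\pi)}\Big)+c_1\sqrt{\frac T{c_2}}.\qquad∎$$

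*Proof that 1 implies 2.* Fix $x>0$ and $\delta\in(0,1/4]$. We use three pairs, with target densities $(z_1,z_2,z_3)=(2,4,x)$ and target masses

$$\varepsilon_1=\frac12,\qquad\varepsilon_3=\frac x{4G(x)},\qquad\varepsilon_2=\frac12-\varepsilon_3\ge\frac14 .$$

Pair $i$ consists of two blocks of prior mass $p_i/2$ each, where $p_i=\varepsilon_i/z_i$. Such blocks exist because $\pi$ is nonatomic and $\sum_ip_i\le5/8$.

Put $(\sigma_1,\sigma_2,\sigma_3)=(1,1,\sigma(x))$. Then $1+\log(2/p_i)\le9\sigma_i^2$. Theorem 4 therefore applies with $Q_i=3P\sigma_i\sqrt T$. Since $\varepsilon_3\sigma(x)\le1/4$, we have $\bar Q\le4P\sqrt T$.

For large $T$, take

$$d_i=\big\lfloor\delta\varepsilon_i\sqrt T/(9P)\big\rfloor.$$

Then $\delta\varepsilon_i/d_i>2\bar Q/T$, so (2) forces $|D_i|\ge d_i$ for all three pairs. By (1), the densities on the better and worse blocks of pair $i$ are

$$z_i^\pm=z_i(1\pm2\delta)+o(1)\qquad\text{as }T\to\infty.$$

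Let $\eta$ be the scaling used in the round provided by Theorem 4. By strict convexity, the FTRL density is constant on each block. The first-order condition says that $f'(\text{density})+\eta L_t$ has the same value on all blocks of positive density.

Applied within pair $i$, this condition gives

$$\eta\,d_i\le\eta|D_i|=f'(z_i^+)-f'(z_i^-).\tag{11}$$

By (3), $r_1^-\ge-8\bar Q\ge-32P\sqrt T$. Applied between pairs $1$ and $j$, the same condition gives

$$f'(z_j^-)-f'(z_1^-)=\eta\,(r_j^--r_1^-)\le35P\sigma_j\,\eta\sqrt T.\tag{12}$$

Use (11) to eliminate $\eta$ from (12). Let $T\to\infty$, and then let $\delta\to0$. For all $i$ and $j$ we obtain

$$f'(z_j)-f'(2)\le1260\,P^2\sigma_j\,f''(z_i)/p_i .$$

We have $p_1=1/4$ and $p_3=1/(4G(x))$. The choices $(i,j)=(1,3)$ and $(i,j)=(3,2)$ therefore give

$$f'(x)\le f'(2)+5040P^2f''(2)\,\sigma(x),\qquad f''(x)\ge\frac{f'(4)-f'(2)}{5040P^2\,G(x)}.$$

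These hold for every $x>0$. Integrating the first gives the growth condition. The second, together with (10), gives the curvature condition and the lower bound on the growth of $f$. ∎

## D Proof of the semi-adversarial regret bounds

*Proof of Theorem 3, part 1.* Use the loss vector

$$(0,1,\tfrac12+\Delta,\dots,\tfrac12+\Delta)$$

in odd rounds, and swap its first two entries in even rounds. Let $\mathcal D$ consist of all distributions on these two vectors. Then $N_0=2$ and $\Delta_0=\Delta$.

The best expert has loss at most $T/2$. Hence $R_T\ge\sum_te_t$, where $e_t=\langle w_t,\ell_t\rangle-\frac12$.

In odd rounds the first two experts are tied and have equal weights, so $e_t\ge0$. In even rounds expert 1 leads expert 2 by one. Writing $v_t$ for the total weight on the other experts, we then have

$$e_t=\tfrac12\big(w_t(1)-w_t(2)\big)+\Delta v_t\ge0.$$

Let $a=\log((N-2)/2)$, so that $\max\{1,\frac12\log N\}\le a\le\log N$. Consider an even round $t\ge a/\Delta^2$.

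If $v_t\ge1/2$, then $e_t\ge\Delta/2\ge a/(2t\Delta)$.

Otherwise $w_t(1)\ge1/4$ and $w_t(3)\le e^{-a}w_t(1)$. Expert 3 trails expert 1 by

$$y=(t-1)\Delta+\tfrac12\in[1,2t\Delta].$$

Log-convexity gives

$$w_t(2)\le w_t(1)^{1-1/y}\,w_t(3)^{1/y}\le w_t(1)\,e^{-a/(2t\Delta)}.$$

Since $a/(2t\Delta)\le1$, it follows that $e_t\ge a/(32t\Delta)$.

In both cases $e_t\ge a/(32t\Delta)$. Summing over even $t\in[a/\Delta^2,T]$ and using $\tau\ge4$ proves the claim. ∎

*Proof of Theorem 3, part 2.* Let $\Phi_t$ be the minimum value in the definition of $\eta_t$, and let $L_t^*=\min_iL_t(i)$. Evaluate the objective of round $t+1$ at $\eta_t$ and apply Hoeffding's lemma. This gives

$$\langle w_t,\ell_t\rangle+\Phi_{t+1}\le\Phi_t+\eta_t/4.$$

Since $\Phi_{T+1}\ge-L_T^*$ and $\Phi_1=\sqrt{(\log N)/2}$,

$$R_T\le\sqrt{(\log N)/2}+\frac14\sum_{t\le T}\eta_t.\tag{13}$$

By the minimality of $\eta_t$, every $\eta>0$ satisfies

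$$\frac{\eta_tt}8\le\Phi_t+L^*_{t-1}\le\frac1\eta\log\sum_ie^{-\eta(L_{t-1}(i)-L^*_{t-1})}+\frac{\eta t}8.\tag{14}$$

In particular, $\eta_t\le C\sqrt{(\log N)/t}$. So the rounds $t\le t_1:=4(\log N)/\Delta^2$ contribute at most $C(\log N)/\Delta$ to (13).

For later rounds we use the concentration argument of [BNR23]. Fix an expert $i$ with $\Delta_i\ge\Delta$. By the convexity of $\mathcal D$ and the minimax theorem, some mixture $q$ satisfies

$$\mathbb E_p[\ell(i)-\langle q,\ell\rangle]\ge\Delta\qquad\text{for all }p\in\mathcal D.$$

Since $L_s^*\le\langle q,L_s\rangle$, applying Hoeffding's lemma in each round gives

$$\mathbb E\,e^{-\eta(L_s(i)-L_s^*)}\le e^{s(\eta^2/2-\eta\Delta)}.\tag{15}$$

For $t>t_1$, choose

$$\eta=\max\Big\{\sqrt{\frac{\log N_0}t},\ \frac{4\log N}{t\Delta}\Big\}\le\Delta.$$

At $s=t-1$, the right side of (15) is at most $e^{-t\eta\Delta/4}\le1/N$. Jensen's inequality applied to (14), together with $N_0\ge2$, now gives

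$$\mathbb E\eta_t\le\frac{8\log(N_0+1)}{\eta t}+\eta\le17\eta .$$

Summing over $t_1<t\le T$ in (13) completes the proof. ∎
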